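# Lattice Hardness of Nearly Generic Integer Linear Equations below the Linear Programming Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Recht showed that linear programming recovers a random binary solution of $m$ equations in $n$ variables once $m$ is somewhat larger than $n/2$, for every matrix in general position. This remains true for *nearly generic* random matrices, in which any given $m$ columns are dependent with negligible probability. We prove that, under standard lattice assumptions, no polynomial-time algorithm has a lower threshold on this class. For one explicit symmetric distribution of independent columns, linear programming succeeds when $n\le 2m-3\sqrt{m\log m}$, while finding any binary solution is hard when $2m+2m^{2/3+\delta}\le n\le m^2$. For a second distribution, hardness holds at any fixed ratio $m/n<1/2$, although the solution is unique with high probability. Both results extend to bounded integer variables. For matrices in exact general position we obtain hardness only when $m/n$ is a small constant.

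**Keywords:** unique integer solution, linear programming, computational threshold, lattice problems

## 1. Introduction

Let $A$ be an $m\times n$ matrix with $m\le n$, and let $u$ be an integer vector with $1\le u_i\le U$, where $U$ is a constant. Our subject is the problem

$$Ax=d,\qquad x\in X:=\{x\in \mathbb Z^n: 0\le x\le u\}. \tag{1}$$

Throughout, $d=A\bar x$ for a point $\bar x$ drawn uniformly from $X$, independently of $A$. The linear programming relaxation of (1) is

$$Ax=d,\qquad 0\le x\le u. \tag{2}$$

When every $u_i=1$, a change of variables turns (1) into the $\pm1$ problem of Mangasarian and Recht [14]. Using Wendel's theorem [21], they proved that if every $m$ columns of $A$ are independent, then $\bar x$ is the only solution of (2) with probability

$$p_{m,n}=2^{1-n}\sum_{i=0}^{m-1}\binom{n-1}{i}. \tag{3}$$

This probability rises from nearly 0 to nearly 1 around $m=n/2$. For general $u$, the face counts of Donoho and Tanner [3] put the transition at

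$$\tau=\sum_{i=1}^n\frac{u_i}{u_i+1}. \tag{4}$$

These guarantees ask nothing of $A$ except linear independence. We ask whether $\tau$ is a limit of linear programming alone, or of every efficient method that is given only such a hypothesis.

Call a random matrix **$\eta$-generic** if each fixed set of $m$ columns is linearly dependent with probability at most $\eta$. The hypothesis in [14] is $\eta=0$. Independent, identically distributed integer columns never satisfy it when $m\ge2$, because two of them may coincide. A random $\pm1$ matrix is $\eta$-generic with $\eta$ exponentially small in $m$ [13].

Our results are as follows.

* The relaxation (2) succeeds with high probability for every $\eta$-generic matrix with $\eta=o(1/n)$ and $m\ge\tau+\sqrt{n\log n}$ (Proposition 1).
* Under the short integer solution (SIS) assumption, there is an explicit distribution of independent, identically distributed, symmetric columns, with $\eta$ negligible, for which (1) is hard when $\tau\ge m+m^{2/3+\delta}$ and $n\le m^2$ (Theorem 6).
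* Under the learning with errors (LWE) assumption, hardness for $m\le\tau-\varepsilon n$ can be combined with an exponentially small $\eta$ and a unique solution. That solution can be neither closely approximated nor certified to be unique. For $m\le c_0n$, with $c_0$ a small constant, one can take $\eta=0$ (Theorem 7).

Thus, conditionally on the hardness of lattice problems, $\tau$ is the exact first-order threshold for polynomial time over nearly generic matrices. Some assumption is necessary, since (1) is easy if P = NP.

Particular ensembles can be much easier. Lattice reduction solves a single equation with sufficiently long random coefficients [4]. In the other direction, the knapsack and lattice one-way functions of [12, 1] give hard systems (1), but with only $m=O(n/\log n)$ equations. Herold and May [10] used linear programming to attack a cryptosystem that reveals too many equations. Lattice assumptions also give hardness for sparse regression [9] and for perceptron and partitioning problems [20]. We know of no earlier reduction that reaches the threshold (4).

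Our two reductions follow known cryptographic patterns. The new ingredient is a nearly generic matrix that takes far fewer than $|X|$ values on $X$ as soon as $m$ drops below $\tau$. We obtain it from a random graph at its critical point.

Section 2 treats the linear program. Section 3 develops the construction, Section 4 proves the hardness theorems, and Section 5 concludes.

We use the following conventions. Logarithms are natural. The $v$-th unit vector is $\mathbf 1_v$, the columns of $A$ are $a_i$, and $A_S$ is the submatrix with columns in $S$. We write $AX=\{Ax:x\in X\}$. Residues modulo an odd prime $q$ are represented by the integers of absolute value at most $(q-1)/2$. A random vector is *symmetric* if it has the same law as its negative. *Efficient* means computable by randomized circuits of polynomial size, which includes polynomial-time algorithms. *Negligible* means eventually smaller than every inverse polynomial.

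## 2. Linear Programming above the Threshold

Let $S\subset\{1,\dots,n\}$ contain each $i$ with probability $u_i/(u_i+1)$, independently of the other indices and of all matrices. Then $\mathbb E|S|=\tau$. This one random set governs both sides of the threshold.

**Proposition 1.** *Let $A$ be $\eta$-generic and let $m\ge\tau$. Then $\bar x$ is the only solution of (2) with probability at least*

$$1-2n\eta-2n\exp\left(-2(m-\tau)^2/n\right).$$

**Proof.** First fix $A$. A second solution exists exactly when some $z\ne0$ with $Az=0$ satisfies

$$z_j\ge0\ \text{ if }\bar x_j=0,\qquad z_j\le0\ \text{ if }\bar x_j=u_j. \tag{5}$$

We may scale $z$ so that its first nonzero component $z_i$ equals some $\sigma\in\{-1,1\}$.

Fix $i$ and $\sigma$. Condition (5) at $i$ holds with probability $u_i/(u_i+1)$. Independently of this, the conditions at $j>i$ must be satisfiable on the affine set

$$\{z:Az=0,\ z_i=\sigma,\ z_j=0\text{ for }j<i\}.$$

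Write $[K]=1$ if $K$ is nonempty and $[K]=0$ otherwise. Every convex set $K$ satisfies

$$[K\cap\{z_j\ge0\}]+[K\cap\{z_j\le0\}]=[K]+[K\cap\{z_j=0\}].$$

Each inequality in (5) is imposed with probability $1/(u_j+1)$. The probability of feasibility is therefore unchanged if we replace the condition at $j$ by $z_j=0$ when $j\notin S$, and by no condition when $j\in S$.

After making this replacement for each $j>i$ in turn, feasibility means that $a_i\in\operatorname{span}\{a_j:j\in S,\ j>i\}$. Summing over $i$ and $\sigma$ bounds the probability of a second solution by

$$2\sum_{i=1}^n\Pr\big(i\in S,\ a_i\in\operatorname{span}\{a_j:j\in S,\ j>i\}\big)=2\,\mathbb E\big(|S|-\operatorname{rank}A_S\big).$$

Averaged over $A$, this is at most $2n(\eta+\Pr(|S|>m))$. Hoeffding's inequality [11] completes the proof. ∎

When (2) has only one solution, $2n$ linear programs certify this by maximizing and minimizing each coordinate.

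Proposition 1 uses classical ideas. The replacement of one coordinate at a time resembles McDiarmid's comparison of random orientations with percolation [15]. Anthony [2] uses a related connection between sign patterns and random erasures.

In the binary case, formula (3) itself survives to within $n\eta$. By the theorems of Zaslavsky and Whitney [19], the success probability equals the probability that $S$ contains no broken circuit, that is, no minimal dependent set with its least index removed. This event requires $|S\setminus\{1\}|\le m-1$, which has probability $p_{m,n}$. It holds whenever all $n$ sets $(S\setminus\{1\})\cup\{j\}$ are independent.

## 3. Nearly Generic Equations that Take Few Values

A *random edge* on $N$ vertices is a vector $\mathbf 1_v-\mathbf 1_w\in\mathbb Z^N$, where $v$ and $w$ are independent and uniform. A family of edges is linearly independent exactly when it forms a forest.

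We first show that fewer than $N/2$ random edges have very few dependencies. It suffices to count dependencies modulo 2, since every real dependency among integer vectors gives one.

**Lemma 2.** *Among $m$ independent random edges, the expected number of $s$-element subsets with sum zero modulo 2 is at most*

$$\binom{2s}{s}\left(\frac m{2N}\right)^s\le\left(\frac{2m}{N}\right)^s. \tag{6}$$

*If $N=2m+1$, the expected number of such subsets of all sizes is at most $\sqrt N$.*

**Proof.** If $s$ edges sum to zero modulo 2, their $2s$ endpoints can be matched into pairs of equal vertices. There are $(2s)!/(2^ss!)$ matchings, and each has this property with probability $N^{-s}$. Multiplying by $\binom ms\le m^s/s!$ gives (6). The left side of (6), summed over $s\ge0$, equals $(1-2m/N)^{-1/2}$. ∎

To count the values of a matrix of edges, we use the following theorem.

**Theorem 3** (Stanley [18]). *Let $b_1,\dots,b_n\in\mathbb Z^N$. The number of integer points in $\{\sum_i t_ib_i:0\le t_i\le1\}$ is $\sum_F g(F)$. Here $F$ ranges over the index sets of linearly independent subfamilies, $g(F)$ is the greatest common divisor of the $|F|\times|F|$ minors of $(b_i)_{i\in F}$, and $g(\emptyset)=1$.*

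**Lemma 4.** *Let $N=2h+1$ for a positive integer $h$, and suppose that $\Delta:=\tau-h\ge4$. If the columns of $D\in\mathbb Z^{N\times n}$ are independent random edges, then*

$$\frac{\mathbb E|DX|}{|X|}\le 20\sqrt n\,\exp\left(-\frac{\Delta^3}{256\,n^2}\right). \tag{7}$$

**Proof.** Apply Theorem 3 to the columns of $D$ multiplied by the $u_i$. Every minor of $D$ is $0$ or $\pm1$, so a forest $F$ has

$$g(F)=\prod_{i\in F}u_i=|X|\Pr(S=F).$$

Consequently

$$\frac{\mathbb E|DX|}{|X|}\le\Pr(\text{the edges indexed by }S\text{ form a forest}). \tag{8}$$

Let $T(y)=\sum_{j\ge1}j^{j-2}y^j/j!$ be the exponential generating function of labelled trees. Its value at $1/e$ is the classical $T(1/e)=1/2$. A forest with $s<N$ edges has $N-s$ trees. The number of such forests is therefore $N!/(N-s)!$ times the coefficient of $y^N$ in $T(y)^{N-s}$. That coefficient is at most $e^N2^{s-N}$.

Each forest arises from $s!\,2^s$ of the $N^{2s}$ sequences of endpoints. Hence $s$ random edges form a forest with probability at most

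$$\varphi(s)=\frac{N!\,e^N\,s!\,2^{2s-N}}{(N-s)!\,N^{2s}}.$$

The inequality $N!\le e\sqrt N\,(N/e)^N$ gives $\varphi(h)\le e\sqrt N$. For $0\le j<h$,

$$\frac{\varphi(h+j+1)}{\varphi(h+j)}=\frac{(N+1)^2-4j^2}{N^2}\le\exp\left(\frac3N-\frac{4j^2}{N^2}\right).$$

Multiplying these inequalities yields

$$\varphi(h+r)\le13\sqrt N\exp\left(-(r-1)^3/N^2\right),\qquad 1\le r\le h.$$

No forest has $h+r$ edges with $r>h$.

We have $N\le2n$, and $r>\Delta/2$ implies $r-1\ge\Delta/4$. Sets with $|S|>h+\Delta/2$ therefore contribute at most $19\sqrt n\exp(-\Delta^3/(256n^2))$ to (8). By Hoeffding's inequality, the remaining sets have probability at most $\exp(-\Delta^2/(2n))$. Since $\Delta\le n$, (7) follows. ∎

Our matrices will initially have more than $m$ rows. The next lemma reduces them to $m$ rows without creating a dependency among any $m$ columns. It is an integer version of a construction of Gabizon and Raz [5].

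**Lemma 5.** *Let $B$ be an integer matrix with $p$ rows whose columns have $\ell_1$ norm at most $W$. For an integer $t>m!\,W^m$, define $G\in\mathbb Z^{m\times p}$ by $G_{ij}=t^{ij}$.*

*(i) If $m$ columns of $B$ are independent, so are the corresponding columns of $GB$.*

*(ii) If $w\in\mathbb Z^p$ and $0<\|w\|_1<t$, then $Gw\ne0$.*

**Proof.** A nonzero integer polynomial whose coefficients have absolute sum less than $t$ cannot vanish at $t$, since $t$ would divide its lowest nonzero coefficient. Applied to the first row of $G$, this proves (ii).

For (i), associate the polynomials $f_l(y)=\sum_jB_{jl}y^j$ with the $m$ given columns. The minor of $GB$ in question is $f(t)$, where

$$f(y)=\det\big(f_l(y^i)\big)_{i,l=1}^m .$$

The coefficients of $f$ are integers of absolute sum at most $m!\,W^m$, so it suffices to show that $f\neq0$. After invertible real column operations, the $f_l$ have degrees $d_1<\dots<d_m$. The term of the determinant belonging to a permutation $\pi$ then has degree $\sum_i i\,d_{\pi(i)}$. Only the identity maximizes this sum, so its leading term cannot cancel. ∎

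Since $|GBX|\le|BX|$, this reduction also preserves any upper bound on the number of values.

## 4. Hardness below the Threshold

We use two standard assumptions.

**SIS.** Let $n$, $\beta$ and a prime $q\ge\beta k$ be polynomially bounded in $k$. Given a uniform $C\in\mathbb Z_q^{k\times n}$, an efficient algorithm finds $z\in\mathbb Z^n$ with $Cz=0 \pmod q$ and $0<\|z\|_2\le\beta$ with only negligible probability.

**LWE.** Let $n$ and a prime $q\ge\ell$ be polynomially bounded in $\ell$. Let $P\in\mathbb Z_q^{\ell\times n}$ and $y\in\mathbb Z_q^\ell$ be uniform. Let the entries of $\xi\in\mathbb Z^n$ be independent centered normal variables of variance $\ell$, rounded to integers. An efficient algorithm distinguishes $(P,\ y^TP+\xi^T \bmod q)$ from a uniform pair with only negligible advantage.

SIS follows from the worst-case hardness of approximating the shortest independent vectors problem within polynomial factors [1, 7]. LWE follows from the worst-case quantum hardness of the same problem [17]. In our applications, $k$ and $\ell$ are polynomially related to the size of (1).

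Both proofs use one counting observation. Once $A$ and the random choices of an algorithm are fixed, its output depends only on $d$. Every algorithm, efficient or not, therefore satisfies

$$\Pr(\text{output}=\bar x)\le\frac{\mathbb E|AX|}{|X|}. \tag{9}$$

We can now prove the main result.

**Theorem 6.** *Fix $U$ and $0<\delta<1/3$. For large $m$ there is an explicit, efficiently samplable, symmetric distribution $\mu_m$ on $\mathbb Z^m$ with the following properties. Let the $n\ge m$ columns of $A$ be independent samples from $\mu_m$.*

*(i) The matrix $A$ is $\exp(-m^\delta)$-generic.*

*(ii) Assume SIS. If $n\le m^2$ and $\tau\ge m+m^{2/3+\delta}$, then every efficient algorithm finds a solution of (1) with only negligible probability.*

**Proof.** Put $N=2m+1$ and $k=\lceil m^{2\delta}\rceil$, and let $q$ be the least prime above $m^2$. Let $G$ be the $m\times(N+k)$ matrix of Lemma 5, with $W=2+kq$ and $t=m!\,W^m+1$. Its entries have polynomially many bits.

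Define $\mu_m$ as the law of

$$G\begin{pmatrix}\mathbf 1_v-\mathbf 1_w\\ c\end{pmatrix},$$

where the upper block is a random edge and $c$ is independent and uniform in $\mathbb Z_q^k$. This law is symmetric. Thus $A=GB$, where $B$ consists of a matrix $D$ of random edges above a uniform matrix $C\in\mathbb Z_q^{k\times n}$.

(i) Fix $m$ columns. A uniform residue has either parity with probability at most $2/3$. Hence a given nonempty set of columns of $C$ sums to zero modulo 2 with probability at most $(2/3)^k$. By Lemma 2, the $m$ columns of $B$ are dependent with probability at most

$$\sqrt N\,(2/3)^k\le\exp(-m^\delta).$$

Lemma 5(i) transfers this bound to $A$.

(ii) Apply Lemma 4 with $h=m$. Since $n\le2\tau=2(m+\Delta)$ and $\Delta\ge m^{2/3+\delta}$,

$$\frac{\Delta^3}{n^2}\ge\frac{\Delta^3}{4(m+\Delta)^2}\ge\frac{m^{3\delta}}{16}.$$

Each coordinate of the integer vector $Cx$ takes at most $nUq$ values on $X$. Therefore

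$$\rho:=\frac{\mathbb E|AX|}{|X|}\le20\sqrt n\,(nUq)^k\exp\left(-m^{3\delta}/4096\right).$$

This is negligible, because $k\log(nUq)=O(m^{2\delta}\log m)$.

Suppose that an efficient algorithm solves (1) with probability $\zeta$. Given an SIS instance $C$, we sample $D$ and $\bar x$, form $A$ and $d$, and run the algorithm. By (9), with probability at least $\zeta-\rho$ it returns a solution $x\ne\bar x$.

Put $z=x-\bar x$. Then $GBz=0$, and $\|Bz\|_1\le nUW<t$ for large $m$. Lemma 5(ii) gives $Bz=0$, and in particular $Cz=0$. Also

$$0<\|z\|_2\le U\sqrt n\le Um=:\beta,$$

and $q\ge\beta k$ for large $m$. Thus $z$ solves the SIS instance, and $\zeta$ must be negligible. ∎

For binary variables, Proposition 1 and Theorem 6 give a sharp transition for the single distribution $\mu_m$. Linear programming solves (1) with probability tending to 1 when

$$m\le n\le2m-3\sqrt{m\log m}.$$

Under SIS, every efficient algorithm fails with probability tending to 1 when

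$$2m+2m^{2/3+\delta}\le n\le m^2.$$

The hard instances of Theorem 6 typically have many solutions. We next obtain hard instances with exactly one. The method is to compare a uniform matrix with an indistinguishable matrix that takes few values, as in [8, 16]. A sparse parity-check block in the manner of Gallager [6] makes $\eta$ exponentially small.

**Theorem 7.** *Fix $U$ and $0<\varepsilon<1$. There is $c>0$ such that, for large $n$ and $1\le m\le\tau-\varepsilon n$, some random integer matrix $A$, with independent symmetric columns and entries of polynomial bit length, has the following properties.*

*(i) The matrix $A$ is $e^{-cn}$-generic.*

*(ii) With probability at least $1-e^{-cn}$, the map $x\mapsto Ax$ is one-to-one on $X$.*

*(iii) Assume LWE. An efficient algorithm given $(A,d)$ outputs a vector that differs from $\bar x$ in at most $cn$ coordinates with only negligible probability.*

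*(iv) Assume LWE. Suppose that an efficient test, on any integer matrix and any point of $X$, accepts only if that point is the unique solution of its system (1). Then it accepts $(A,\bar x)$ with only negligible probability.*

*Moreover, there is $c_0>0$, depending only on $U$, such that for $m\le c_0n$ there is a matrix of this kind in which every $m$ columns are always independent.*

**Proof.** *Construction.* Put

$$h=\lfloor\tau-\varepsilon n/2\rfloor,\qquad N=2h+1,\qquad\kappa=\varepsilon^3/2048.$$

Let $D$ consist of $n$ independent random edges on $N$ vertices. For large $n$, the choice of $h$ and Lemma 4 give

$$2m/N\le1-\varepsilon/3,\qquad \mathbb E|DX|\le20\sqrt n\,e^{-\kappa n}|X|. \tag{10}$$

Choose $\gamma\in(0,1)$ with $3\gamma\log\big(2e(1+U/\gamma)\big)<\kappa/4$. Put $R=\lceil\gamma n\rceil$ and $c_1=\gamma^3/(16e^2)$. Consider a matrix with three blocks of $R$ rows, in which each column has a single 1 in each block, placed uniformly and independently.

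By the matching argument of Lemma 2, a given set of $s$ columns sums to zero modulo 2 with probability at most $(s/R)^{3s/2}$. The expected number of such sets with $1\le s\le c_1n$ is at most

$$\sum_{1\le s\le c_1n}\left(\frac{en}s\right)^s\left(\frac s{\gamma n}\right)^{3s/2}\le\sum_{s\ge1}4^{-s}<1.$$

Fix a matrix with no such set. Obtain $H$ by multiplying its columns by independent random signs. Every point of $HX$ is an integer vector of $\ell_1$ norm at most $3Un$, so

$$|HX|\le2^{3R}\binom{3Un+3R}{3R}\le\big(2e(1+U/\gamma)\big)^{3R}\le e^{\kappa n/4}. \tag{11}$$

Finally, put

$$k=\left\lfloor\frac{\kappa n}{12\log n}\right\rfloor,\qquad L=\left\lceil\frac{24\log(2U+1)}{\kappa}\right\rceil .$$

Take a prime $q\in[n^L,2n^L]$ and a uniform $C\in\mathbb Z_q^{k\times n}$. Let $B$ consist of the three blocks $D$, $H$ and $C$. Set $A=GB$, using Lemma 5 with $W=5+kq$ and $t=nU\,m!\,W^m+1$. The columns of $A$ are independent and symmetric.

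*Proof of (i).* By Lemma 5(i), a dependency among $m$ given columns of $A$ yields a nonempty subset of the corresponding columns of $B$ with sum zero modulo 2. The block $H$ forces this subset to have more than $c_1n$ elements. By Lemma 2 and (10), such a subset exists with probability at most

$$\sum_{s>c_1n}(1-\varepsilon/3)^s\le\frac3\varepsilon\,e^{-\varepsilon c_1n/3}.$$

If $m\le c_1n$, there is no such subset at all. Since $\tau\ge n/2$, the last assertion of the theorem follows by using the construction with $\varepsilon=1/4$ and setting $c_0=\min(c_1,1/4)$.

*Proof of (ii).* There are fewer than $(2U+1)^n$ nonzero differences $z$ of points of $X$. Each is nonzero modulo $q$, so $Cz=0\pmod q$ has probability $q^{-k}$. For large $n$ this is at most $(2U+1)^{-3n/2}$.

Except with probability $(2U+1)^{-n/2}$, we therefore have $Bz\ne0$ for every such $z$. Since $\|Bz\|_1\le nUW<t$, Lemma 5(ii) gives $Az\ne0$.

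*Proof of (iii) and (iv).* Put $\ell=\lfloor\sqrt n\rfloor$ and

$$C'=YP+\Xi \pmod q.$$

Here $Y\in\mathbb Z_q^{k\times\ell}$ and $P\in\mathbb Z_q^{\ell\times n}$ are uniform, and $\Xi$ has independent entries from the LWE error distribution. Replacing one row at a time shows that, under LWE, $C'$ is computationally indistinguishable from $C$.

Construct $A'$ in the same way as $A$, with $C'$ in place of $C$. All other ingredients are fixed or can be sampled efficiently. Hence $(A,\bar x)$ and $(A',\bar x)$ are also indistinguishable.

Except with probability $e^{-n}$, every entry of $\Xi$ has absolute value at most $n$. In that case the integer vector $C'x$, for $x\in X$, is determined by three pieces of data:

* the residue $Px \bmod q$, which has at most $q^\ell$ values;
* the vector $\Xi x$, which has at most $(3Un^2)^k$ values;
* for each coordinate of $C'x$, a choice among the at most $nU$ integers in its range that have the required residue.

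It follows that

$$|C'X|\le q^\ell(3U^2n^3)^k\le\exp\big(\kappa n/4+o(n)\big).$$

Together with (10) and (11), this gives, for large $n$,

$$\frac{\mathbb E|A'X|}{|X|}\le e^{-\kappa n/3}. \tag{12}$$

At most $(e(U+1)/c)^{cn}$ points of $X$ differ from a given vector in at most $cn$ coordinates. Choose $c$ small enough for (i) and (ii), and so that this number is at most $e^{\kappa n/6}$. By (12) and the argument for (9), any algorithm achieves the approximation in (iii) on $A'$ with probability at most $e^{-\kappa n/6}$. Success can be checked efficiently when $\bar x$ is known. Indistinguishability therefore proves (iii).

At most $|A'X|$ points of $X$ are the unique solution of their system. By (12), a test as in (iv) accepts $(A',\bar x)$ with probability at most $e^{-\kappa n/3}$. Indistinguishability proves (iv). ∎

## 5. Conclusion and Outlook

Under lattice assumptions, the threshold $n/2$ of Mangasarian and Recht, and its extension (4) to bounded integer variables, cannot be lowered by any efficient algorithm that works for all nearly generic matrices. The two sides meet because they depend on the same random set of columns $S$. Linear programming succeeds when these columns are very likely to be independent. By (8), the incidence matrix of a graph loses information about $\bar x$ when they are very likely to be dependent.

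Three questions remain. First, for exact general position we have proved hardness only for $m\le c_0n$, and we do not know whether an efficient algorithm can go below $n/2$ for all such matrices. Second, Theorem 6 leaves a gap of order $n^{2/3+\delta}$, while the transition in (3) has width of order $\sqrt n$. Third, our hard distributions are specially constructed, and the theorems make no hardness claim for matrices with independent $\pm1$ entries.

## References

1. M. Ajtai. Generating hard instances of lattice problems. In *Proc. 28th ACM Symposium on Theory of Computing*, 99–108, 1996.
2. M. Anthony. Almost every Boolean function has central threshold degree. arXiv:2610.15057, 2026.
3. D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete and Computational Geometry*, 43:522–541, 2010.
4. A. M. Frieze. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM Journal on Computing*, 15:536–539, 1986.
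5. A. Gabizon and R. Raz. Deterministic extractors for affine sources over large fields. *Combinatorica*, 28:415–440, 2008.
6. R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
7. C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In *Proc. 40th ACM Symposium on Theory of Computing*, 197–206, 2008.
8. S. Goldwasser, Y. T. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. In *Innovations in Computer Science*, 230–240, 2010.
9. A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. In *Theory of Cryptography Conference*, 2024.
10. G. Herold and A. May. LP solutions of vectorial integer subset sums: cryptanalysis of Galbraith's binary matrix LWE. In *Public-Key Cryptography*, 2017.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
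12. R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216, 1996.
13. J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *Journal of the American Mathematical Society*, 8:223–240, 1995.
14. O. L. Mangasarian and B. Recht. Probability of unique integer solution to a system of linear equations. *European Journal of Operational Research*, 214:27–30, 2011.
15. C. McDiarmid. General percolation and random graphs. *Advances in Applied Probability*, 13:40–60, 1981.
16. D. Micciancio and C. Peikert. Hardness of SIS and LWE with small parameters. In *Advances in Cryptology (CRYPTO)*, 2013.
17. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.
18. R. P. Stanley. A zonotope associated with graphical degree sequences. In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, 555–570, 1991.
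19. R. P. Stanley. An introduction to hyperplane arrangements. In *Geometric Combinatorics*, IAS/Park City Mathematics Series 13, 389–496, 2007.
20. N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. In *Proc. 57th ACM Symposium on Theory of Computing*, 2025.
21. J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
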